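# Minimum-Energy Affine Feedback for Gaussian Linear Systems under a Terminal Ball Chance Constraint: An Approximation Scheme and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of steering a known linear system with Gaussian noise into a ball around a target, with probability at least $1-\delta$, using affine feedback of least expected energy. This chance constraint is usually replaced by a conservative surrogate. We treat it exactly. For $\delta\le 1/2$ and accuracy $\eta\le 1/2$, we give an algorithm that either meets a given energy budget at risk $\delta$, or certifies that no affine policy meets it at risk $(1-\eta)\delta$. It solves $2^{\mathrm{poly}(\log(1/\delta)/\eta)}$ convex programs of polynomial size for each of logarithmically many noise scales, and we treat their solutions as exact. Arbitrary convex constraints on the policy parameters are allowed. We also show that, for every fixed rational $\delta<1/2$, the problem is NP-hard, even without side constraints and with inverse-polynomial $\eta$. Under the exponential time hypothesis, running time exponential in a power of $1/\eta$ is necessary. For $\delta>1/2$ and interval limits on the gains, even a constant accuracy is NP-hard.

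## I. Introduction

Stochastic minimum-energy control (SMEC) asks for the cheapest input that brings the random terminal state of a linear system close to a target. Sharma and Katewa [1], [2] study the open-loop problem. They show that a chance constraint on the covariance-normalized error leads to a quadratically constrained quadratic program (QCQP). For the absolute error $e_T$, the constraint
$$\mathbb P\{|e_T|\le\epsilon\}\ge 1-\delta \tag{1}$$
involves a generalized chi-square law, and they work with surrogates. In open loop, (1) is nevertheless convex in the input, by Prékopa's theorem [3]. However, an open-loop input cannot reduce the terminal covariance, so tight tolerances require feedback. The mean and the covariance then both become decision variables.

With affine feedback, an individual half-space chance constraint has an exact convex form for $\delta\le1/2$, and chance-constrained covariance steering rests on this fact [4]. For norm constraints, recent work uses conservative conditions or upper bounds on the quantile [5], [6]. The general convex approximations of [7] are conservative as well. Sample approximation [8] can be made arbitrarily accurate, but it leads to a mixed-integer program whose size grows with the dimension.

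Lubin, Bienstock and Vielma [9] prove that (1) is jointly convex in the mean and the covariance factor when the error is scalar and $\delta\le1/2$. They also give a planar nonconvex example at $\delta=0.455$. For $\delta>1/2$, even a linear chance constraint leads to an NP-hard problem [10]. These results do not decide whether the feedback problem can be solved, exactly or to arbitrary accuracy, at the risk levels used in control.

The main contributions are as follows.

1. For $\delta\le1/2$, we give an approximation scheme for affine feedback under (1). The returned policy satisfies (1) exactly, and it competes with the best affine policy at risk $(1-\eta)\delta$. The number of convex programs solved depends on the system only through the logarithm of the ratio of $\epsilon$ to the noise level (Theorem 4).
2. For every fixed rational $\delta<1/2$, we prove that the problem is NP-hard with no constraint other than (1) and causality. The hardness persists for inverse-polynomial $\eta$ (Theorem 8).
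3. We show that, unless P = NP, the scheme cannot be extended to $\delta>1/2$ when limits on the gains are allowed (Proposition 9).

The scheme uses several known ideas. Splitting a polynomial into a few influential directions and a regular remainder is standard for threshold functions [11], and it has given approximation schemes for linear chance constraints [12]. Our iteration follows the potential argument behind weak regularity lemmas [13], [14]. Gaussian sections are controlled by Ehrhard's inequality [15]. The new step is Lemma 3. It shows that a policy is almost as safe as a competitor once a dimension-free number of linear tests fail to separate them.

*Notations:* We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For a random variable $p$, $\|p\|=(\mathbb E p^2)^{1/2}$. The orthogonal projector onto $V$ is $P_V$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letter $C$ denotes an absolute constant that may change from line to line. Three standard Gaussian lemmas are collected in the Appendix.

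## II. Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,$$
where $x(0)\sim\mathcal N(0,\Sigma_0)$ and the $w(t)\sim\mathcal N(0,\Sigma)$ are independent, and $\Sigma_0,\Sigma\succ0$. The horizon is $T$, the target is $x_f$, and the terminal error is $e_T=x(T)-x_f$. All these data are known.

### A. Affine Policies

Let $\xi\sim\mathcal N(0,I)$ be obtained by whitening and stacking $x(0),w(0),\dots,w(T-1)$. A *policy* is a pair $\pi=(v,K)$ that generates the stacked input
$$u_T=v+K\xi .$$
We require $K$ to be causal, meaning that $u(t)$ depends only on $x(0),w(0),\dots,w(t-1)$. These are exactly the laws that are affine in $x(0),\dots,x(t)$ [16].

For an input weight $Q\succ0$ and $Q_T=I_T\otimes Q$, the expected energy is
$$J(\pi)=v^\top Q_Tv+\operatorname{tr}(K^\top Q_TK).$$
Let $C_T$ be the $T$-step controllability matrix, and let $L_T\xi$ be the terminal state under zero input. Then
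$$e_T=\mu+L\xi,\qquad \mu=C_Tv-x_f,\qquad L=L_T+C_TK .$$
Thus $X=[\mu\ \ L]$ is an affine function of $\pi$. No input can react to $w(T-1)$, so
$$LL^\top\succeq\Sigma. \tag{2}$$

Let $\mathcal U$ be a closed convex set of admissible policies. It may encode gain limits, input power limits or individual half-space chance constraints. We say that there are *no side constraints* when $\mathcal U$ contains all policies.

### B. The Feedback Problem

The *risk* of a policy is $\mathbb P\{|e_T|>\epsilon\}$. The feedback SMEC problem is
$$J^*(\delta)=\min\{J(\pi):\ \pi\in\mathcal U,\ \ \mathbb P\{|e_T|>\epsilon\}\le\delta\}. \tag{3}$$
The risk is continuous by (2), and $J$ is coercive. Hence the minimum is attained whenever (3) is feasible. Otherwise we set $J^*(\delta)=\infty$.

We measure accuracy through the following problem.

**Problem $\mathrm{GAP}(\delta,\eta)$.** Given a budget $\bar J$, either return $\pi\in\mathcal U$ with $J(\pi)\le\bar J$ and risk at most $\delta$, or declare correctly that $J^*((1-\eta)\delta)>\bar J$.

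Suppose that an upper bound $J_{\max}\ge J^*((1-\eta)\delta)$ is known. Then bisection on $\bar J$, with $O(\log(2+J_{\max}/\nu))$ calls to GAP, yields a policy $\hat\pi$ that satisfies (1) and
$$J^*(\delta)\le J(\hat\pi)\le J^*((1-\eta)\delta)+\nu .$$

## III. Solution to the Feedback Problem

In this section $\delta,\eta\in(0,1/2]$, and
$$\Lambda\triangleq\eta^{-1}\log(2/\delta).$$

For $X=[\mu\ \ L]$ and $D=[\beta\ \ G]$, define the polynomials
$$q_{X,D}(\xi)\triangleq(\mu+L\xi)^\top(\beta+G\xi),\qquad q_X\triangleq q_{X,X}.$$
Every polynomial of degree at most two can be written, with $S$ symmetric, as
$$p=p_0+g^\top\xi+\xi^\top S\xi-\operatorname{tr}S,\qquad \|p\|^2=p_0^2+|g|^2+2\|S\|_F^2. \tag{4}$$
With $b=L^\top\mu$ and $H=L^\top L$, this gives
$$\mathbb Eq_X=\|X\|_F^2,\qquad \operatorname{Var}q_X=4|b|^2+2\|H\|_F^2 . \tag{5}$$
In particular, $\|q_X\|\le\sqrt3\|X\|_F^2$. By the Cauchy–Schwarz inequality,
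$$\|q_{X,D}\|\le\sqrt3\,\|X\|_F\|D\|_F. \tag{6}$$

### A. Choice of Scale

For a scale $\tau>0$, set $\gamma=\epsilon^2/\tau$ and
$$\mathcal X\triangleq\{\tau^{-1/2}[\mu(\pi)\ \ L(\pi)]:\ \pi\in\mathcal U,\ J(\pi)\le\bar J\}.$$
This set is compact and convex. The risk of $X\in\mathcal X$ is $\mathbb P\{q_X>\gamma\}$.

**Lemma 1** (*Scale*). Suppose that $J^*((1-\eta)\delta)\le\bar J$. Then there are a scale
$$\tau=2^i\|\Sigma\|_2\le C\epsilon^2,\qquad i\in\{0,1,2,\dots\}, \tag{7}$$
and a point $X^*\in\mathcal X$ such that, with $\rho=1/(C\Lambda)$,
$$\operatorname{Var}q_{X^*}\le1,\qquad \mathbb P\{q_{X^*}>\gamma-\rho\}\le(1-\tfrac34\eta)\delta. \tag{8}$$

*Proof.* Take an admissible policy within budget whose risk is at most $\delta'=(1-\eta)\delta$. Let $\tau^*$ be the standard deviation of $|e_T|^2$ under this policy. By (2) and (5), $\tau^*\ge\|\Sigma\|_2$. Since $\mathbb P\{|e_T|^2\le\epsilon^2\}\ge1/2$, Lemma A.1(b) gives $\tau^*\le C\epsilon^2$. Choose $\tau$ in (7) with $\tau/2<\tau^*\le\tau$, and let $X^*$ be the scaled pair. The standard deviation of $q_{X^*}$ then lies in $(1/2,1]$.

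By Lemma A.1(b), there is an absolute constant $c>0$ with $\mathbb P\{q_{X^*}\le\gamma-c\}\ge1/4$. Let $z=\bar\Phi^{-1}(\delta')>0$. Since $q_{X^*}$ is convex, Lemma A.2 shows that $y\mapsto\Phi^{-1}(\mathbb P\{q_{X^*}\le y\})$ is concave. It is at least $z$ at $y=\gamma$, and at least $-1$ at $y=\gamma-c$. Hence, for $\rho\le c$,
$$\mathbb P\{q_{X^*}>\gamma-\rho\}\le\bar\Phi\big(z-\rho(z+1)/c\big)\le\delta' e^{\rho(z+1)^2/c}.$$
The last step uses $\varphi(y)/\bar\Phi(y)\le z+1$ for $y\le z$. Since $(z+1)^2\le C\log(2/\delta)$, the exponential is at most $1+\eta/4$ when $\rho=1/(C\Lambda)$. ∎

In the next two lemmas, $\tau$ and $X^*$ are as in Lemma 1. The algorithm will try every scale in (7), and it never needs to know $X^*$.

### B. A Starting Point

Define the convex function
$$\Psi(X)\triangleq\|L\|_F^2+\sup_y\big\{|\mu+Ly|^2-2|y|^2\big\},$$
and let
$$X_0\in\arg\min\{\Psi(X):\ X\in\mathcal X,\ \|L^\top L\|_F\le1\}. \tag{9}$$
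The supremum is at most $a$ if and only if $X^\top X\preceq\operatorname{diag}(a,2I)$. The last constraint in (9) holds if and only if $L^\top L\preceq H'$ for some $H'$ with $\|H'\|_F\le1$. Thus (9) is convex, and without side constraints it is a semidefinite program.

The point $X_0$ defines a Hilbert norm by
$$\|D\|_0^2\triangleq\|D\|_F^2+\|q_{X_0,D}\|^2 .$$
Although $\mathcal X$ may be very large, the next lemma confines the search to a ball whose radius does not depend on the system.

**Lemma 2** (*Localization*). Either $X_0$ has risk at most $\delta/2$, or
$$\|X^*-X_0\|_0\le R\triangleq C\Lambda^4 .$$

*Proof.* Write $c=\mathbb Eq_X$. When $\|H\|_F\le1$, the supremum in $\Psi$ is attained at $y=(2I-H)^{-1}b$, and $\Psi(X)=c+b^\top(2I-H)^{-1}b$. Hence
$$|y|\le|b|,\qquad c+\tfrac12|b|^2\le\Psi(X)\le c+|b|^2 .$$
We mark the values at $X_0$ and $X^*$ by a subscript $0$ and a star.

By (5) and (8), $X^*$ is feasible in (9) and $|b^*|\le1/2$. A mean exceeds a median by at most one standard deviation, so $c^*\le\gamma+1$. Therefore
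$$c_0+\tfrac12|b_0|^2\le\Psi(X_0)\le\Psi(X^*)\le c^*+\tfrac14\le\gamma+2. \tag{10}$$

Suppose that $X_0$ has risk above $\delta/2$. Lemma A.1(a) and (5) give $\gamma-c_0\le C\Lambda(|b_0|+1)$. Together with (10), this yields $|b_0|\le C\Lambda$. It follows that
$$|c^*-c_0|\le C\Lambda^2,\qquad \Psi(X^*)-\Psi(X_0)\le C\Lambda^2 .$$

Let $D=X^*-X_0=[\beta\ \ G]$. The quadratic function $\|L\|_F^2+|\mu+Ly_0|^2-2|y_0|^2$ lies below $\Psi$ and touches it at $X_0$. The two functions thus have the same gradient there. Optimality of $X_0$ gives $\langle\nabla\Psi(X_0),D\rangle\ge0$, so
$$\|G\|_F^2+|\beta+Gy_0|^2\le\Psi(X^*)-\Psi(X_0)\le C\Lambda^2 .$$
Since $|y_0|\le C\Lambda$, we obtain $\|D\|_F\le C\Lambda^2$.

Finally, $2q_{X_0,D}=(q_{X^*}-q_{X_0})-q_D$. The bracket has norm at most $C\Lambda^2$, by (5) and the bounds above. The last term has norm at most $C\Lambda^4$, by (6). ∎

### C. Comparing Two Policies

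Fix $\alpha=1/(C\Lambda^2)$, with $C$ so large that Lemma A.1(a) gives
$$\deg p\le2,\ \ \|p\|\le3\alpha\quad\Longrightarrow\quad\mathbb P\{|p|>\rho\}\le\eta\delta/4. \tag{11}$$
Set
$$k\triangleq\lceil(50R^2/\alpha)^4\rceil,\qquad r\triangleq k^3 .$$
For $X=[\mu\ \ L]$, let $V(X)$ be the span of $L^\top\mu$ and $r$ leading eigenvectors of $L^\top L$. If $\xi$ has at most $r$ coordinates, $V(X)$ is the whole space.

**Lemma 3** (*Comparison*). Let $X\in\mathcal X$, $D=X^*-X$ and $V=V(X)$. Suppose that
$$\|D\|_F\le R,\qquad \big\|\mathbb E[\,q_{X,D}\mid P_V\xi\,]\big\|\le\alpha. \tag{12}$$
Then $X$ has risk at most $(1-\eta/2)\delta$.

*Proof.* We switch off a few noise directions that $X$ hardly uses. This cannot increase the risk of $X^*$, and it makes the cross term $q_{X,D}$ negligible.

Write $D=[\beta\ \ G]$ and $H=L^\top L$. The map $L\mapsto\|L^\top L\|_F^{1/2}$ is the Schatten 4-norm, which is dominated by $\|L\|_F$. Comparing with $X^*$ gives $\|H\|_F\le(1+R)^2\le4R^2$. With $\lambda=4R^2k^{-3/2}$, every $y\in V^\perp$ therefore satisfies
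$$|Hy|\le\lambda|y|,\qquad |Ly|^2\le\lambda|y|^2. \tag{13}$$

*Step 1: the directions to switch off.* Write $q_{X,D}$ in the form (4). Then $S$ is the symmetric part of $L^\top G$. Split $G=G_1+G_2$, where $G_1$ is a best approximation of rank $k$, and split $S=S_1+S_2$ accordingly. Then $\operatorname{rank}S_1\le2k$ and $\|G_2\|_2\le R/\sqrt k$. Hence
$$\|S_2\|_F^2\le\operatorname{tr}(LL^\top G_2G_2^\top)\le\|H\|_F\|G_2\|_2\|G_2\|_F\le4R^4k^{-1/2}.$$
Define
$$W=P_{V^\perp}\big(\operatorname{Range}(S_1)+\operatorname{span}(g)\big),\qquad\Pi=I-P_W .$$
We have $\dim W\le3k$, so $\lambda\dim W\le12R^2k^{-1/2}$.

*Step 2: the cross term is small.* Both $g$ and $\operatorname{Range}(S_1)$ lie in $V\oplus W$. Thus $\Pi g=P_Vg$ and $\Pi S_1\Pi=P_VS_1P_V$. Put $S'=\Pi S_2\Pi-P_VS_2P_V$. Then
$$q_{X,D}(\Pi\xi)=\mathbb E[q_{X,D}\mid P_V\xi]+\big(\xi^\top S'\xi-\operatorname{tr}S'\big)-\operatorname{tr}(P_WS).$$
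The matrix $S'$ consists of some of the blocks of $S_2$, so $\|S'\|_F\le\|S_2\|_F$. By (13),
$$|\operatorname{tr}(P_WS)|\le\|LP_W\|_F\|G\|_F\le\sqrt{12}\,R^2k^{-1/4}.$$
Consequently, $\|q_{X,D}(\Pi\xi)\|\le\alpha+7R^2k^{-1/4}$.

*Step 3: $q_X$ is almost unchanged.* Since $L^\top\mu\in V$,
$$q_X(\xi)-q_X(\Pi\xi)=\xi^\top(HP_W+P_WH\Pi)\xi .$$
By (13), this symmetric matrix has trace in $[0,\lambda\dim W]$ and Frobenius norm at most $2\lambda\dim W$. By (4), the difference has norm at most $3\lambda\dim W\le36R^2k^{-1/2}$.

*Step 4: conclusion.* Let
$$p(\xi)=q_X(\xi)-q_X(\Pi\xi)-2q_{X,D}(\Pi\xi).$$
Steps 2 and 3 give $\|p\|\le2\alpha+50R^2k^{-1/4}\le3\alpha$. Since $q_{X^*}=q_X+2q_{X,D}+q_D$ and $q_D\ge0$, we have, for every $\xi$,
$$q_X(\xi)\le q_{X^*}(\Pi\xi)+p(\xi).$$
By (8), the convex set $\{q_{X^*}\le\gamma-\rho\}$ has Gaussian measure above $1/2$. Lemma A.3, (8) and (11) now give
$$\mathbb P\{q_X>\gamma\}\le\mathbb P\{q_{X^*}(\Pi\xi)>\gamma-\rho\}+\mathbb P\{p>\rho\}\le(1-\tfrac34\eta)\delta+\tfrac14\eta\delta .\qquad∎$$

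### D. The Algorithm

The second condition in (12) involves a bounded number of linear functionals of the unknown $X^*$. If it fails, one of these functionals points towards $X^*$. The algorithm tries all of them.

The polynomials of degree at most two in $P_{V(X)}\xi$ form a space of dimension at most $(r+3)^2$. Let $\{\psi_i\}$ be an orthonormal basis of this space. Define matrices $Z_i(X)$ by
$$\langle Z_i(X),D\rangle_0=\mathbb E[\psi_i\,q_{X,D}]\quad\text{for all }D .$$
Let $\operatorname{Proj}$ denote the projection onto $\mathcal X$ in the norm $\|\cdot\|_0$. Set
$$\kappa=\frac{\alpha}{25R^2(r+3)},\qquad \ell=\left\lceil\frac{25R^4(r+3)^2}{\alpha^2}\right\rceil .$$

**Algorithm 1.** For each scale $\tau$ in (7), do the following.

1. Solve (9). If it is infeasible, move to the next scale.
2. Build a tree of depth $\ell$ with root $X_0$. The children of a node $X$ are the points $\operatorname{Proj}(X\pm\kappa Z_i(X))$, for all $i$ and both signs. Store with each node an admissible policy within budget that realizes it.
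3. Estimate the risk of each node to within $\eta\delta/4$. If an estimate is at most $(1-\eta/4)\delta$, return the corresponding policy.

If no policy is returned, declare that $J^*((1-\eta)\delta)>\bar J$.

**Theorem 4** (*Approximation Scheme*). Let $\delta,\eta\in(0,1/2]$, and let $\mathcal U$ be closed and convex. With its convex programs and linear algebra carried out exactly, Algorithm 1 solves $\mathrm{GAP}(\delta,\eta)$. It uses at most
$$2^{\Lambda^{C}}\,\log\!\big(2+\epsilon^2/\|\Sigma\|_2\big)$$
convex programs and risk evaluations. Apart from the description of $\mathcal U$, each has size polynomial in $n$, $m$ and $T$. Without side constraints, each projection is a convex QCQP with one constraint.

*Proof.* Any returned policy is admissible, is within budget, and has risk at most $\delta$. Suppose that $J^*((1-\eta)\delta)\le\bar J$, and take $\tau$ and $X^*$ from Lemma 1. It suffices to find a node with risk at most $(1-\eta/2)\delta$, since Step 3 accepts such a node. By Lemma 2, we may assume that $\|X^*-X_0\|_0\le R$.

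Consider a node $X$ with $\|X^*-X\|_0\le R$, and put $D=X^*-X$. Then $\|X-X_0\|_F\le2R$. For any matrix $D'$, (6) gives
$$\|q_{X,D'}\|\le\|q_{X_0,D'}\|+\|q_{X-X_0,D'}\|\le5R\|D'\|_0 .$$
Hence $\|Z_i(X)\|_0\le5R$.

If (12) holds, then Lemma 3 finishes the search. Otherwise, by Parseval's identity, some $Z\in\{\pm Z_i(X)\}$ satisfies $\langle Z,D\rangle_0>\alpha/(r+3)$. Projection onto $\mathcal X$ does not increase the distance to $X^*$. The child $X'=\operatorname{Proj}(X+\kappa Z)$ therefore satisfies
$$\|X^*-X'\|_0^2<\|D\|_0^2-\frac{2\kappa\alpha}{r+3}+25R^2\kappa^2=\|D\|_0^2-\frac{\alpha^2}{25R^2(r+3)^2}.$$
The squared distance starts at no more than $R^2$, so this can happen fewer than $\ell$ times. Thus (12) holds at some node.

Each tree has at most $(2(r+3)^2)^{\ell+1}$ nodes, and both $r$ and $\ell$ are polynomial in $\Lambda$. Counting the scales in (7) gives the stated bound. Finally, a projection minimizes a convex quadratic function of $\pi$ subject to $J(\pi)\le\bar J$ and $\pi\in\mathcal U$. ∎

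We add three comments.

- The risk evaluations can be done deterministically in time polynomial in the problem size and $1/(\eta\delta)$ [11].
- An ellipsoidal target reduces to a ball by a change of state coordinates.
- The exponent of $\Lambda$ is large. Theorem 4 classifies the problem, and we do not propose Algorithm 1 as a practical solver.

## IV. Fundamental Limits on Computation

We now show that the dependence on $1/\eta$ cannot be made polynomial unless P = NP. Fix a rational $\delta\in(0,1/2)$. We reduce from the independent set problem. Let $\mathcal G$ be a graph on $\{1,\dots,N\}$ with independence number $\alpha_{\mathcal G}$, and let $2\le k\le N$. The question is whether $\alpha_{\mathcal G}\ge k$. The symbols introduced in Section III are free for reuse here.

Put $s=N^{-C_0}$, where the integer $C_0$ is chosen last. We write $O_N(y)$ for a quantity bounded in absolute value by $N^{C}y$, with $C$ independent of $C_0$. All estimates hold once $N$ exceeds a constant that depends on $\delta$ and $C_0$.

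Choose a rational $z>0$ with $0\le\bar\Phi^{-1}(\delta)-z\le s^3$. Then $\delta\le\bar\Phi(z)\le\delta+s^3$. Let $\Gamma$ be the identity plus the adjacency matrix of $\mathcal G$. Define
$$p_{ij}=\frac12+\frac{j-i+\Gamma_{ij}}{4N},\qquad\omega_{ij}=\frac{p_{ij}}{1-p_{ij}},\qquad\bar p=p_{jj}=\frac12+\frac1{4N},$$
$$\theta=N^{-4},\qquad\chi=1+z,\qquad\lambda=\frac{\bar p^2(\chi-\theta)}{\chi^2(1+z^2)} .$$
Then $p_{ij}\in[1/4,3/4]$ and $\omega_{ij}\in[1/3,3]$. Both are nondecreasing in $j$. Causality forces this monotonicity, because a later disturbance is never cheaper to correct. The term $j-i$ provides it, and that term cancels in the quadratic form $\sum_{ij}p_{ij}y_iy_j$.

### A. A Reduced Problem

Let $g\in\mathbb R$ and $h\in\mathbb R^N$ be independent standard Gaussians. A *reduced point* consists of $c,\sigma\in\mathbb R$, vectors $a,b,d\in\mathbb R^N$, and a matrix $M\in\mathbb R^{N\times N}$. It defines
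$$y_0=c+\sigma g+d^\top h,\qquad y=b+ag+Mh. \tag{14}$$
Its risk is $\mathcal R=\mathbb P\{y_0+\tfrac12|y|^2>0\}$. Its energy $\mathcal E$ is given by
$$2\mathcal E=(c-1+z)^2+(\sigma-1-z)^2+|d|^2+\lambda s^2(|a|^2+|b|^2)+\sum_{i,j}\omega_{ij}(M-sI)_{ij}^2 .$$
With $\kappa\triangleq c+z\sigma$, this becomes
$$2\mathcal E=1+z^2-2\kappa+(c+z)^2+(\sigma-1)^2+|d|^2+\lambda s^2(|a|^2+|b|^2)+\sum_{i,j}\omega_{ij}(M-sI)_{ij}^2. \tag{15}$$

**Lemma 5** (*Embedding*). One can construct in polynomial time a rational instance of (3), without side constraints, that has the following properties.

(a) Every policy $\pi$ with risk at most $\delta$ yields a reduced point with $\mathcal R\le\delta$ and $\mathcal E\le J(\pi)$.

(b) Every reduced point with entries $O_N(1)$ yields a policy with energy $\mathcal E$ and risk at most $\mathbb P\{y_0+\frac12|y|^2>-s^4\}+s^3$.

*Proof.* Define the diagonal matrices
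$$W_0=2\operatorname{diag}\big(1,(\lambda s^2)^{-1}I_N\big),\qquad W_j=2\operatorname{diag}(1,\omega_{1j}^{-1},\dots,\omega_{Nj}^{-1})\quad(1\le j\le N),$$
and $W_{N+1}=0$. They are nonincreasing in $j$. For $1\le j\le N+1$, we can thus choose a diagonal $0/1$ matrix $B_j$ and a diagonal $Q_j\succ0$ such that
$$B_jQ_j^{-1}B_j^\top=W_{j-1}-W_j .$$
Put $B_0=0$, $Q_0=I$ and $Q=\operatorname{diag}(Q_0,\dots,Q_{N+1})$.

Let $T=N+2$. Consider the shift register with blocks in $\mathbb R^{N+1}$,
$$x^j(t+1)=x^{j-1}(t)+B_ju^j(t)+w^j(t),\qquad0\le j\le N+1,\qquad x^{-1}\equiv0 .$$
The coordinates of each block are numbered $0,\dots,N$. All noise coordinates are independent. Coordinate $0$ of $w^0$ has standard deviation $1+z$. For $1\le j\le N$, coordinate $j$ of $w^j$ has standard deviation $s$. All other coordinates have standard deviation $s^5$.

The initial state has left the register by time $T$, and
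$$x^{N+1}(T)=\sum_{j=0}^{N+1}\big(B_ju^j(j)+w^j(j)\big).$$
Let $g$ be the normalized coordinate $0$ of $w^0(0)$. Let $h_j$ be the normalized coordinate $j$ of $w^j(j)$.

Set $\epsilon=s^{-6}$. The state of our instance is the register, with coordinates $1,\dots,N$ of its last block multiplied by $\sqrt\epsilon$. Take $\Sigma_0=I$. The target equals $-(\epsilon+1-z)$ in coordinate $0$ of the last block, and zero elsewhere. Write $(y_0,y)=x^{N+1}(T)+(1-z,0)$. Then $|e_T|\le\epsilon$ is equivalent to
$$y_0+\tfrac12|y|^2+\frac1{2\epsilon}\Big(y_0^2+\sum_{j\le N}|x^j(T)|^2\Big)\le0. \tag{16}$$

The inputs that can react to the noise at time $j$ act on $(y_0,y)$ with Gramian $W_j$. Changing the coefficient vector of that noise by $\Delta$ thus has least cost $\Delta^\top W_j^{-1}\Delta$. The same holds for the mean, with Gramian $W_0$. For the coefficients in (14), these least costs add up to $\mathcal E$.

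For (a), set every coordinate of $\xi$ other than $g$ and $h$ to zero. By Lemma A.3, (16) still holds with probability at least $1-\delta$. Now $(y_0,y)$ has the form (14). Dropping the last term of (16) gives $\mathcal R\le\delta$. The energy $J(\pi)$ is a sum of nonnegative costs, one for the mean and one for each coordinate of $\xi$. Hence $\mathcal E\le J(\pi)$.

For (b), use the least-cost inputs, with $u^j(t)=0$ for $t\ne j$. The blocks $x^j(T)$ with $j\le N$ then contain only noise. With probability at least $1-s^3$, all coordinates of $\xi$ are at most $N$ in absolute value. On that event, the small noises and the last term in (16) contribute $O_N(s^5)\le s^4$. ∎

### B. Risk and Energy of the Reduced Problem

**Lemma 6** (*Expansion of the Risk*). Put $m=b+za$. Suppose that $|a|=O_N(1)$ and $\kappa=O_N(s^2)$, and that $|\sigma-1|$, $|d|$, $\|M\|_F$ and $|m|$ are $O_N(s)$. Then
$$\mathcal R\ge\delta+\tfrac12\varphi(z)\big(2\kappa+z|d|^2+|m|^2+\|M-ad^\top\|_F^2\big)-O_N(s^3). \tag{17}$$
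If $|a|^2\le\theta$, equality holds up to $O_N(s^3)$.

*Proof.* Condition on $h$ with $|h|\le N$. The complementary event contributes an exponentially small amount to every expectation below. With $x=g-z$, a violation means that $f(x)>0$, where
$$f(x)=\kappa+\sigma x+d^\top h+\tfrac12|m+ax+Mh|^2 .$$
Consider the point
$$x_1=-\frac{d^\top h}{\sigma}-\kappa-\tfrac12|m+(M-ad^\top)h|^2 .$$
Substitution gives $f(x_1)=O_N(s^3)$. Also, $f'=1+O_N(s)$ within distance $s$ of $x_1$. Hence the largest root of $f$ is $x_*=x_1+O_N(s^3)$. If $a\neq0$, the other root is
$$x_*-2f'(x_*)/|a|^2\le-1/|a|^2 .$$
The conditional risk is therefore at least $\bar\Phi(z+x_*)$. When $|a|^2\le\theta$, it exceeds this value by an exponentially small amount.

Now use the expansion
$$\bar\Phi(z+x)=\bar\Phi(z)-\varphi(z)x+\tfrac12z\varphi(z)x^2+O(|x|^3).$$
The claim follows from $\bar\Phi(z)=\delta+O(s^3)$ and
$$\mathbb Ex_1=-\kappa-\tfrac12\big(|m|^2+\|M-ad^\top\|_F^2\big),\qquad\mathbb Ex_1^2=|d|^2+O_N(s^3).\qquad∎$$

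The product $ad^\top$ in (17) is the source of hardness. Sideways noise is harmless when it is correlated with the radial noise in such a way that it vanishes on the boundary of the ball. Eliminating $\kappa$ between (15) and (17) leads to the function
$$\Theta(a,d,M)\triangleq\chi|d|^2+\|M-ad^\top\|_F^2+\lambda(1+z^2)s^2|a|^2+\sum_{i,j}\omega_{ij}(M-sI)_{ij}^2 .$$
Define
$$r_k\triangleq\frac12+\frac1{4Nk},\qquad\Theta_k\triangleq s^2\Big(N\bar p-\frac{\bar p^2\theta^2}{4\chi^2r_k}\Big),\qquad\zeta\triangleq s^2N^{-12}.$$

**Lemma 7** (*Encoding of the Graph*). If $\alpha_{\mathcal G}\ge k$, then $\Theta\le\Theta_k$ at some point with $|a|^2\le\theta$ and $|d|,\|M\|_F=O_N(s)$. If $\alpha_{\mathcal G}<k$, then $\Theta\ge\Theta_k+\zeta$ everywhere.

*Proof.* Minimizing over $M_{ij}$ replaces the two terms that contain it by $p_{ij}(ad^\top-sI)_{ij}^2$. The minimizer lies between $(ad^\top)_{ij}$ and $(sI)_{ij}$. Put $\pi_j=\sum_ip_{ij}a_i^2$. The minimum over $d_j$ is then attained at $d_j=s\bar pa_j/(\chi+\pi_j)$. This gives
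$$\min_{d,M}\Theta=s^2\Big(N\bar p+\frac{\bar p^2}{\chi^2}F(a)\Big),\qquad F(a)=-\theta|a|^2+\sum_j\frac{\chi\,a_j^2\pi_j}{\chi+\pi_j}.$$

Let $Y=|a|^2$. The Motzkin–Straus theorem [17] states that the minimum of $x^\top\Gamma x$ over the probability simplex is $1/\alpha_{\mathcal G}$. Hence
$$\sum_ja_j^2\pi_j=\frac{Y^2}2+\frac1{4N}\sum_{i,j}\Gamma_{ij}a_i^2a_j^2\ge r_{\alpha_{\mathcal G}}Y^2 .$$

Suppose that $\alpha_{\mathcal G}\ge k$. Spread the $a_j^2$ uniformly over an independent set of size $k$, with $Y=\theta/(2r_k)\le\theta$. Then
$$F(a)\le-\theta Y+r_kY^2=-\theta^2/(4r_k),$$
which proves the first claim.

Suppose that $\alpha_{\mathcal G}<k$. Since $\pi_j\le Y$ and $\chi\ge1$,
$$F(a)\ge-\theta Y+\frac{r_{k-1}Y^2}{1+Y}.$$
This is nonnegative for $Y\ge3\theta$. For $Y\le3\theta$, it is at least $-\theta^2(1+3\theta)/(4r_{k-1})$. Now $r_{k-1}/r_k\ge1+1/(3N^3)$, while $\theta=N^{-4}$. For large $N$ we therefore have
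$$F(a)\ge-\frac{\theta^2}{4r_k}+\frac{N^{-11}}{12},$$
which proves the second claim. ∎

### C. Hardness

**Theorem 8** (*Hardness at Every Risk Level below One Half*). Fix a rational $\delta\in(0,1/2)$, and allow no side constraints. It is NP-hard to distinguish
$$J^*((1-\eta)\delta)\le\bar J\qquad\text{from}\qquad J^*(\delta)>\bar J,$$
even when $1/\eta$ is bounded by a polynomial in $n$. In particular, Problem (3) is NP-hard. Under the exponential time hypothesis, there is a $c>0$ such that $\mathrm{GAP}(\delta,\eta)$ cannot be solved in time $2^{\eta^{-c}}$ times a polynomial in the input length.

*Proof.* Use the instance of Lemma 5, with
$$\eta=s^3,\qquad2\bar J=1+z^2+\Theta_k+\zeta/2 .$$
We choose $C_0$ so large that every $O_N(s^3)$ term below is negligible compared with $\zeta$.

*Case 1: $\alpha_{\mathcal G}\ge k$.* Take $(a,d,M)$ from Lemma 7. Set $\sigma=1$, $b=-za$ and $c=\kappa-z$, where
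$$2\kappa=-z|d|^2-\|M-ad^\top\|_F^2-\zeta/4 .$$
By (15),
$$2\mathcal E=1+z^2+\Theta+\zeta/4+\kappa^2\le2\bar J .$$
Apply Lemma 5(b), and then Lemma 6 with $c$ increased by $s^4$. The resulting policy has risk at most
$$\delta-\varphi(z)\zeta/8+O_N(s^3)\le(1-\eta)\delta .$$

*Case 2: $\alpha_{\mathcal G}<k$.* Suppose that $J^*(\delta)\le\bar J$. Lemma 5(a) gives a reduced point with $\mathcal R\le\delta$ and
$$2\mathcal E\le2\bar J\le1+z^2+Ns^2 .$$
We first verify the hypotheses of Lemma 6. Since $\mathbb P\{y_0>0\}\le\delta$, we have $c+\bar\Phi^{-1}(\delta)\sqrt{\sigma^2+|d|^2}\le0$, and so $\kappa\le0$. Every term of (15) after $1+z^2$ is thus nonnegative and at most $Ns^2$. This gives all the required bounds except the one on $m=b+za$.

Suppose that $|m|\ge m_1\triangleq N^{C_1}s$, where $C_1$ is a large constant and $C_0\ge2C_1$. Consider the event on which $|h|\le N$ and $-m_1^2/8<y_0\le0$. There $g-z=O_N(s)$, so
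$$|y-m|=|a(g-z)+Mh|=O_N(s),$$
with an exponent that does not depend on $C_1$. For large $C_1$ this gives $|y|\ge m_1/2$, and the constraint is violated. It is also violated whenever $y_0>0$. Since $|\kappa|\le m_1^2/16$, we obtain
$$\mathcal R\ge\mathbb P\{y_0>-m_1^2/8\}-\mathbb P\{|h|>N\}\ge\bar\Phi(z-m_1^2/32)-\mathbb P\{|h|>N\}>\delta .$$
This is a contradiction, so $|m|=O_N(s)$.

Lemma 6 and $\mathcal R\le\delta$ now give
$$-2\kappa\ge z|d|^2+\|M-ad^\top\|_F^2-O_N(s^3).$$
Also, $|b|^2=z^2|a|^2+O_N(s)$. Substituting in (15) and using Lemma 7, we get
$$2\mathcal E\ge1+z^2+\Theta_k+\zeta-O_N(s^3)>2\bar J .$$
This contradiction shows that $J^*(\delta)>\bar J$.

Finally, $n=(N+1)(N+2)$ and $1/\eta=N^{3C_0}$. An algorithm with $c<1/(3C_0)$ would decide the independent set problem in time $2^{o(N)}$. The exponential time hypothesis excludes this [18]. ∎

Theorem 4 uses $\delta\le1/2$ through Lemma A.3. When side constraints are allowed, this restriction is necessary.

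**Proposition 9** (*Risk Levels above One Half*). For every rational $\delta\in(1/2,1)$, there is a constant $\eta>0$ such that $\mathrm{GAP}(\delta,\eta)$ is NP-hard when the feedforward input and the feedback gains are confined to intervals.

*Proof.* It is NP-hard to distinguish graphs with maximum cut at least $k$ from graphs with maximum cut at most $0.95k$ [19]. Let $\mathcal L$ be the Laplacian of such a graph on $N$ vertices. Put $z=\Phi^{-1}(\delta)>0$, and choose a rational $c$ with $c/(2\sqrt k)\in[0.98z,0.99z]$.

Take $T=1$, $A=0$ and $B=e_1$, the first unit vector. Set
$$\Sigma=N^{-10}I,\qquad\Sigma_0=\mathcal L+N^{-10}I,\qquad\epsilon=N^{10},\qquad x_f=-(\epsilon+c)e_1 .$$
Allow the inputs $u(0)=a^\top x(0)$ with $a\in[-1,1]^N$. Take the budget so large that it is inactive.

Let $y_0=c+u(0)+w_1(0)$. A violation means that $y_0$ plus a nonnegative term of mean $O(N^{-8})$ is positive. The largest variance of $y_0$ is four times the maximum cut, plus $o(1)$. For large $N$, the least risk is therefore at most $\Phi(0.99z)+o(1)$ in the first case. It is at least $\Phi(1.005z)$ in the second case. Any $\eta>0$ with $(1-\eta)\delta>\Phi(0.99z)$ separates the two cases. ∎

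## V. Conclusion

We studied minimum-energy affine feedback for a known Gaussian linear system under an exact terminal ball chance constraint. The open-loop problem is convex, whereas the feedback problem is NP-hard at every fixed rational risk level below one half. For $\delta\le1/2$, its global optimum can still be approached with an arbitrarily small relative loss in risk. The number of convex programs needed per noise scale is independent of the dimension and the horizon.

Our results do not cover nonlinear policies, several ball constraints at once, or unknown dynamics. These settings, and a scheme with a small exponent in $1/\eta$, are left for future work.

## Appendix

Here $\xi$ is a standard Gaussian vector of any dimension.

**Lemma A.1** (*Quadratic Polynomials*). There is an absolute constant $C$ such that, for every nonzero polynomial $p(\xi)$ of degree at most two and every $u>0$,

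(a) $\mathbb P\{|p|>u\|p\|\}\le Ce^{-u/C}$ [20, Ch. 6];

(b) $\mathbb P\{|p|\le u\|p\|\}\le C\sqrt u$ [21].

**Lemma A.2** (*Ehrhard's Inequality* [15]). For convex sets $\Omega_0,\Omega_1$ of positive Gaussian measure and $0<a<1$,
$$\Phi^{-1}\big(\mathbb P\{\xi\in(1-a)\Omega_0+a\Omega_1\}\big)\ge(1-a)\,\Phi^{-1}\big(\mathbb P\{\xi\in\Omega_0\}\big)+a\,\Phi^{-1}\big(\mathbb P\{\xi\in\Omega_1\}\big).$$

The next consequence of Lemma A.2 is known; see, for example, [22]. We include its short proof.

**Lemma A.3** (*Central Sections*). Let $\Omega$ be closed and convex, with $\mathbb P\{\xi\in\Omega\}>1/2$. Then $\mathbb P\{\Pi\xi\in\Omega\}\ge\mathbb P\{\xi\in\Omega\}$ for every orthogonal projector $\Pi$.

*Proof.* By rotation and induction, it suffices to remove one coordinate. Write $\xi=(\xi_1,\xi')$ and $f(x)=\mathbb P\{(x,\xi')\in\Omega\}$. By Lemma A.2, the planar set $\Omega'=\{(x,y):\Phi(y)<f(x)\}$ is convex. Its Gaussian measure is $\mathbb P\{\xi\in\Omega\}$.

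Suppose that $f(0)<\mathbb P\{\xi\in\Omega\}$. Choose $y>0$ with $f(0)<\Phi(y)<\mathbb P\{\xi\in\Omega\}$. Then $(0,y)\notin\Omega'$. So $\Omega'$ lies in a half-plane whose boundary passes through $(0,y)$. Such a half-plane has measure at most $\Phi(y)$, which is a contradiction. ∎
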